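# A Necessary and Sufficient Condition for Mean-Square Stabilization of 2×2 Markov-Jumping Hyperbolic PDEs with Learned Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a 2×2 linear hyperbolic PDE, whose speeds and couplings follow a finite Markov chain with known bounded rates, can be stabilized in mean square from one boundary. The parameters need not be close to nominal values. We prove that stabilization by some causal controller, uniformly in the initial time and mode, is possible exactly when a system of Riccati kernel equations passes a finite-horizon test. A mode-dependent state feedback with approximate gains, such as those produced by a neural operator (NO), is then stabilizing. It approaches the best causal decay rate, and its error tolerance does not shrink near the limit of stabilizability. The mode need not be measured if the state is measured exactly, the modes are distinct, and the reflection at the unactuated end never vanishes. We also give an explicit sufficient condition that allows large jumps, and a system whose parameters are arbitrarily close to nominal on average but which no causal controller stabilizes.

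## 1 Introduction

Freeways, canals and pipelines are modeled by hyperbolic PDEs and are usually actuated at one end [1]. With known deterministic coefficients, backstepping stabilizes a 2×2 system in finite time [2], even when the coefficients vary regularly in time [3]. Its gains can be replaced by NO approximations without losing exponential stability [4, 5, 6].

Less is known when the coefficients jump. Lyapunov conditions for switched and Markov-jumping hyperbolic systems are given in [7, 8]. Auriol, Pereira and Kulcsar [9] studied a nominal backstepping law under Markov parameters. The starting point of this paper is the main theorem of Zhang, Auriol and Yu [10]. It asserts that an NO approximation of the nominal law is mean-square stabilizing if the approximation error is small and

$$\sup_{t\ge0}\sum_X\mathbb E\,|X(t)-X^0|\le\phi^\star .\tag{1}$$

Here $X$ ranges over the parameters, $X^0$ is the nominal value, and $\phi^\star$ is small. Lyu, Biccari and Wang [11] use the same type of condition for PDE–ODE systems. Zhang, Cao, Yu and Liu [12] treat an input delay, assuming that every mode is close to the nominal one. All these conditions are offered as sufficient only, and they leave open which systems can be stabilized.

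For finite-dimensional jump systems, coupled Riccati equations answer this question [13]. Here the input acts at the boundary, and the principal part and boundary conditions both jump. It is therefore not clear that a Riccati design gives continuous gains that can be learned.

We draw on several earlier ideas. Riccati equations for integral kernels of deterministic hyperbolic systems appear in [14], and the use of smoothing to obtain bounded gains goes back to [15]. Our horizon estimate follows an argument from model predictive control [16]. Mode detection by probing is known in finite dimensions [17, 18]. Our negative example is in the spirit of the uncertainty threshold principle [19].

The paper makes three contributions.

1. Theorem 1 replaces (1) by a necessary and sufficient condition. A mode-dependent law with approximate gains succeeds whenever any causal controller does so uniformly in the initial time and mode. In contrast with [10], the gain tolerance is not traded against the size of the jumps within the parameter bounds.
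2. Theorem 2 obtains the same decay rate from the measurements used in [10], namely the exact state without the mode. It requires distinct modes and nonzero reflection at $x=0$.
3. Corollary 1 gives an explicit condition that allows large jumps. Proposition 1 shows that (1), with a threshold depending on the rates only through their upper bound, is not sufficient for any controller.

**Notation:** $H=L^2([0,1],\mathbb R^2)$ has norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$, and $e_1,e_2$ is the standard basis of $\mathbb R^2$. The norm $\|\cdot\|_1$ is the sum of the $L^1$ norms of the components, and $\|\cdot\|_\infty$ is the largest supremum of an entry. Let $\|f\|_*$ be the supremum of $|\int_I f^c|$ over intervals $I$ and components $f^c$, and let $\mathcal If(x)=\int_0^xf$. Then

$$\|f\|_*,\ \|\mathcal If\|\le\|f\|_1\le\sqrt2\|f\|,\qquad \|f\|_*^2\le4\|\mathcal If\|_\infty^2\le8\|\mathcal If\|\,\|f\| .$$

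A matrix kernel $P(x,\xi)$ is identified with its integral operator. If $P$ is continuous, symmetric and positive semidefinite, the Cauchy–Schwarz inequality and approximate point masses give

$$\|P\|_\infty=\sup\{\langle Pf,f\rangle:\ f\in H,\ \|f\|_1\le1\}.\tag{2}$$

## 2 Problem statement

### 2.1 System with Markov-jumping parameters

The state $w=(u,v)$ satisfies, for $x\in[0,1]$,

$$\partial_tu+\lambda_{\theta(t)}\partial_xu=\sigma^+_{\theta(t)}(x)v,\qquad \partial_tv-\mu_{\theta(t)}\partial_xv=\sigma^-_{\theta(t)}(x)u,\tag{3}$$

$$u(0,t)=\varphi_{\theta(t)}v(0,t),\qquad v(1,t)=\varrho_{\theta(t)}u(1,t)+U(t).\tag{4}$$

The mode $\theta(t)\in\{1,\dots,r\}$ is a right-continuous Markov chain. Its rates $\tau_{j\ell}(t)\ge0$ are known and measurable, with $\tau_{jj}=0$ and $\sum_\ell\tau_{j\ell}(t)\le\tau^\star$.

Each $\delta_j=(\lambda_j,\mu_j,\sigma_j^+,\sigma_j^-,\varphi_j,\varrho_j)$ belongs to the set $\mathcal U$ defined by

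$$0<\underline\lambda\le\lambda\le\bar\lambda,\quad 0<\underline\mu\le\mu\le\bar\mu,\quad \|\sigma^\pm\|_\infty,\ \operatorname{Lip}\sigma^\pm\le\bar\sigma,\quad|\varphi|\le\bar\varphi,\quad|\varrho|\le\bar\varrho .$$

These bounds are arbitrary. The set $\mathcal U$ is compact for the distance $|\delta-\delta'|$ that sums the componentwise differences, using the supremum norm for $\sigma^\pm$. The model of [10] is the case of independent parameters and couplings constant in $x$.

We put $t_f=1/\underline\lambda+1/\underline\mu$ and fix a target rate $\omega\ge0$. Constants $C,C_0,C_1,C_2$ depend only on $\mathcal U$, $\tau^\star$ and $\omega$. Any other subscript indicates a further dependence.

Initial data $(s,j,f)$ mean $\theta(s)=j$ and $w(s)=f\in H$. A control is *admissible* if $\mathbb E\int_s^tU^2<\infty$ for all $t$, and $U$ is progressively measurable for a filtration $(\mathcal F_t)$ with respect to which $\theta$ is Markov with the given rates. This includes nonlinear, dynamic and randomized controllers that know the whole past of the state and the mode.

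**Lemma 1.** *Fix a path of $\theta$, and replace the condition at $x=1$ by*

$$v(1,t)=R(t)u(1,t)+\langle g(t),w(t)\rangle+d(t),$$

*where $R$ is piecewise constant, $|R|\le2\bar\varrho$, $g$ is measurable with $\|g(t)\|\le G$, and $d\in L^2_{\rm loc}$. There is a unique solution $w\in C([s,\infty);H)$, and*

$$\|w(t)\|^2+\int_s^t\big(u(1,\cdot)^2+v(0,\cdot)^2\big)\le C\mathrm e^{C(1+G^2)(t-s)}\Big(\|f\|^2+\int_s^td^2\Big).\tag{5}$$

**Proof.** For $g=0$, solve by characteristics on each interval where $\theta$ and $R$ are constant; see [1, Appendix A]. The bounded term $\langle g,w\rangle$ is added by Picard iteration. For Lipschitz weights $p,q$ we have the energy identities

$$\begin{aligned}\frac{d}{dt}\int_0^1pu^2&=-\lambda_\theta\big[pu^2\big]_0^1+\int_0^1(\lambda_\theta p'u^2+2p\sigma_\theta^+uv),\\ \frac{d}{dt}\int_0^1qv^2&=\mu_\theta\big[qv^2\big]_0^1+\int_0^1(-\mu_\theta q'v^2+2q\sigma_\theta^-uv).\end{aligned}\tag{6}$$

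Take $p=1+Ax$ and $q=1+A(1-x)$, with $A$ large in terms of $\mathcal U$. Then $\mathcal E=\int(pu^2+qv^2)$ satisfies

$$\dot{\mathcal E}+u(1,t)^2+v(0,t)^2\le C\big(\|w\|^2+(\langle g,w\rangle+d)^2\big).\tag{7}$$

Since $\mathcal E$ is continuous at the jumps, Grönwall's inequality gives (5). ∎

By Lemma 1, we may use $z(t)=v(1,t)$ as the input in place of $U=z-\varrho_\theta u(1,\cdot)$.

### 2.2 NO-approximated control law

Let

$$\Lambda_j=\begin{pmatrix}\lambda_j&0\\0&-\mu_j\end{pmatrix},\qquad\Sigma_j=\begin{pmatrix}0&\sigma_j^+\\\sigma_j^-&0\end{pmatrix},\qquad Q(x,\xi)=(1-\max\{x,\xi\})I_2 ,$$

so that $\langle Qf,f\rangle=\|\mathcal If\|^2$. For a terminal time $b$, we seek symmetric kernels $P_j=P_j^b(x,\xi,t)$ on $[0,1]^2\times[0,b]$ with

$$\begin{gathered}\partial_tP_j+\Lambda_j\partial_xP_j+\partial_\xi P_j\Lambda_j+F_j=0,\qquad P_j|_{t=b}=0,\\ e_1^\top P_j|_{x=1}=0,\qquad(\mu_je_2-\lambda_j\varphi_je_1)^\top P_j|_{x=0}=0 .\end{gathered}\tag{8}$$

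Here $k_j(x,t)=-\mu_jP_j(x,1,t)e_2$ and

$$F_j=Q+\omega P_j+\Sigma_j(x)^\top P_j+P_j\Sigma_j(\xi)+\sum_\ell\tau_{j\ell}(t)(P_\ell-P_j)-k_j(x,t)k_j(\xi,t)^\top .\tag{9}$$

We understand (8) along characteristics. Let $S_j$ be the semigroup of mode $j$ with $\sigma^\pm=0$ and $z=0$. For $p=(p^u,p^v)$ extended by zero to $x>1$, its adjoint is

$$(S_j(t)^*p)^u(x)=p^u(x+\lambda_jt),\qquad (S_j(t)^*p)^v(x)=\begin{cases}p^v(x-\mu_jt),&\mu_jt\le x,\\ \frac{\lambda_j\varphi_j}{\mu_j}\,p^u\big(\lambda_j(t-x/\mu_j)\big),&\mu_jt>x.\end{cases}\tag{10}$$

By definition, a solution of (8) is a family of continuous symmetric kernels with

$$P_j(t)=\int_t^bS_j(t'-t)^*F_j(t')S_j(t'-t)\,dt',\tag{11}$$

where the kernel of the integrand is obtained by applying (10) in both variables.

**Lemma 2.** *For all data, (11) has a unique solution on $[0,b]$. The kernels $P_j^b(t)$ are positive semidefinite, nondecreasing in $b$ as quadratic forms, and bounded by $C_T$ when $b-t\le T$. In the supremum norm, they depend continuously on $(\delta_j)\in\mathcal U^r$ and on the rates in $L^1(0,b)$.*

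The proof is in Section 3. For a horizon $T>0$, define

$$K_j^T(\xi,t)=-\mu_jP_j^{t+T}(\xi,1,t)e_2,\qquad M(T)=\sup_{t\ge0,\ j}\|P_j^{t+T}(t)\|_\infty .\tag{12}$$

By Lemma 2 and (2), $M$ is finite and nondecreasing. The gain at time $t$ uses the parameter list and the rates on $[t,t+T]$, but no future value of $\theta$. For constant rates it is static, and one solution of (11) gives both $K^T$ and $M(T)$.

**Lemma 3.** *Fix $r$, $T$, $\epsilon>0$ and a compact set $\mathcal R$ of continuous rate matrices on $[0,T]$. There is a DeepONet that approximates the gain operator*

$$\big((\delta_j)_j,\ \tau(t+\cdot)\big)\mapsto\big(K_j^T(\cdot,t)\big)_j$$

*within $\epsilon$ in the supremum norm, uniformly on $\mathcal U^r\times\mathcal R$.*

**Proof.** A continuous operator from a compact set of continuous functions into $C([0,1])$ is a uniform limit of DeepONets [20, 21]. By Lemma 2, this applies to each component of the gain operator. ∎

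If the rates are uniformly continuous, all their windows lie in one such $\mathcal R$, so one network serves for all times. Given measurable approximate gains $\hat K_j$, the control law is

$$U(t)=-\varrho_{\theta(t)}u(1,t)+\int_0^1\hat K_{\theta(t)}(\xi,t)^\top w(\xi,t)\,d\xi .\tag{13}$$

The only property of $\hat K$ that we use is

$$\sup_{t\ge0,\ j}\|\hat K_j(\cdot,t)-K_j^T(\cdot,t)\|\le\epsilon^\star .\tag{14}$$

### 2.3 Main results

**Theorem 1.** *There are constants $C_0\ge1$ and $\epsilon^\star>0$, depending only on $\mathcal U$, $\tau^\star$ and $\omega$, such that the following are equivalent.*

*(i) There is $c<\infty$ such that, for all initial data $(s,j,f)$, some admissible control gives*

$$\mathbb E\int_s^\infty\mathrm e^{\omega(t-s)}\|w(t)\|^2dt\le c\|f\|^2.\tag{15}$$

*(ii) Some horizon $T$ satisfies*

$$T\ge C_0\,(1+M(T))^2.\tag{16}$$

*(iii) There are $T,\kappa>0$ and $\varsigma>\omega$ such that every law (13) satisfying (14) gives, for all initial data,*

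$$\mathbb E\|w(t)\|^2\le\kappa\,\mathrm e^{-\varsigma(t-s)}\|f\|^2,\qquad t\ge s.\tag{17}$$

*If these hold, then $M$ is bounded, so all large $T$ satisfy (16). Any $T$ satisfying (16) can be used in (iii), with $\kappa=C_0(1+M(T))$ and $\varsigma=\omega+1/\kappa$.*

**Remark 1.** Suppose any causal controller, for instance a nominal backstepping law, achieves (17) with a rate $\omega_1>0$. Then (i) holds for every $\omega<\omega_1$. Hence the laws (13) have the same supremum of decay rates as all causal controllers together. For constant rates it suffices to check (i) at $s=0$. The tolerance $\epsilon^\star$ is independent of $c$, $T$, $M(T)$ and $r$.

We next remove the measurement of $\theta$. Let $h>0$, $t_n=s+nh$ and $I_n=(t_{n-1},t_n)$. Say that mode $i$ *fits* $I_n$ if the recorded pair $(w,U)$ satisfies (3)–(4) on $I_n$ with $\theta$ replaced by $i$. Here (3) is understood in distributions and (4) almost everywhere.

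On $[t_n,t_{n+1})$, let $\hat\theta$ be the smallest mode that fits $I_n$. Set $\hat\theta=1$ if none fits or $n=0$. With $0<\eta\le1$ and a standard Brownian motion $W$ generated independently of $\theta$, apply

$$\begin{aligned}U(t)&=-\varrho_{\hat\theta(t)}u(1,t)+\langle\hat K_{\hat\theta(t)}(t),w(t)\rangle+d(t),\\ d(t)&=\eta\|f\|\mathrm e^{-(\omega+1)(t-s)}W(t-s).\end{aligned}\tag{18}$$

**Theorem 2.** *Assume that $\delta_1,\dots,\delta_r$ are distinct, that every $\varphi_j\ne0$, and that (14) and (16) hold. Then there are $h^\star,\kappa'>0$ such that, for $0<h\le h^\star$ and all initial data, the law (18) gives*

$$\mathbb E\|w(t)\|^2\le\kappa'\mathrm e^{-\varsigma(t-s)}\|f\|^2,$$

*with the rate $\varsigma$ of Theorem 1.*

**Remark 2.** For distinct modes with $\varphi_j\neq0$, condition (ii) is thus also necessary and sufficient when the mode is hidden. The law (18) is dynamic and randomized, unlike the fixed-gain law of [10], and its fitting test relies on noise-free measurements.

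## 3 Riccati kernels for the stochastic system

We first show that the in-domain couplings only add a bounded function to the solution, and that a weak norm of the data controls this function.

**Lemma 4.** *Fix a path with $N$ jumps in $(s,s+L]$. Let $w$ be the solution with data $f,z$, and let $w^0$ be the solution with the same data and $\sigma^\pm=0$. On $[0,1]\times[s,s+L]$, boundary traces included,*

$$\|w-w^0\|_\infty\le C_L(1+N)^2\Big(\|f\|_*+\int_s^{s+L}|z|\Big).\tag{19}$$

**Proof.** Call the last bracket $A$, and put $X(t)=\int_s^t\lambda_\theta$ and $Y(t)=\int_s^t\mu_\theta$. Then $u^0=\alpha(x-X(t))$ and $v^0=\beta(x+Y(t))$, where $(\alpha,\beta)=f$ on $[0,1]$ and

$$\beta(1+Y(t))=z(t),\qquad\alpha(-X(t))=\varphi_{\theta(t)}\beta(Y(t)).$$

Thus $\|\beta\|_*\le CA$. Between jumps, $X$ and $Y$ are affine and $\varphi_\theta$ is constant, so $\|\alpha\|_*\le C(1+N)A$.

Along a $u$-characteristic $x=x_0+X(t)$,

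$$\sigma_\theta^+v^0=\sigma^+_{\theta(t)}(x_0+X(t))\ \beta(x_0+X(t)+Y(t)).$$

Between jumps, the first factor has supremum and total variation at most $\bar\sigma$. The argument of $\beta$ is affine with slope at least $\underline\lambda+\underline\mu$. Integrating by parts on each of the at most $N+1$ pieces bounds the integral over any segment by $C(1+N)\|\beta\|_*$. In the same way, the integral of $\sigma_\theta^-u^0$ over a segment of a $v$-characteristic is at most $C(1+N)\|\alpha\|_*$ in absolute value.

The difference $\tilde w=w-w^0$ has zero data and source $\Sigma_\theta w^0+\Sigma_\theta\tilde w$. A backward characteristic is reflected at most once. Hence the Picard series for $\tilde w$ converges in the supremum norm, and

$$\|\tilde w(t)\|_\infty\le C(1+N)^2A+C\int_s^t\|\tilde w(t')\|_\infty dt'.$$

Grönwall's inequality gives (19). ∎

Let $\Phi(t,s)$ be the evolution operator for $z=0$. In this case $\|w^0(t)\|_1\le C\|f\|_1$, and $w^0(t)=0$ for $t\ge s+t_f$. Given $\mathcal F_s$, the number $N$ is stochastically dominated by a Poisson variable of mean $\tau^\star L$. Therefore, for $\mathcal F_s$-measurable $f$,

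$$\mathbb E\big[\|\Phi(t,s)f\|_1^2\mid\mathcal F_s\big]\le C_L\|f\|_1^2,\qquad0\le t-s\le L,\tag{20}$$

$$\mathbb E\big[\|\Phi(t,s)f\|^2\mid\mathcal F_s\big]\le C\|f\|_*^2,\qquad t_f\le t-s\le2t_f.\tag{21}$$

Define the Lyapunov functional and the cost by

$$V(t)=\langle P^b_{\theta(t)}(t)w(t),w(t)\rangle,\qquad\mathcal J_\nu(t)=\mathbb E\int_s^t\mathrm e^{\nu(t'-s)}\big(z^2+\|\mathcal Iw\|^2\big)dt'.$$

**Lemma 5.** *Suppose (11) has a solution on $[s,b]$. For an admissible control, put $\chi=z-\langle k_\theta,w\rangle$. Then, for $\nu\ge0$ and $s\le t\le b$,*

$$\mathrm e^{\nu(t-s)}\mathbb EV(t)+\mathcal J_\nu(t)=V(s)+\mathbb E\int_s^t\mathrm e^{\nu(t'-s)}\big(\chi^2+(\nu-\omega)V\big)dt'.\tag{22}$$

**Proof.** Consider an interval starting at $t_0$ on which $\theta=j$. For square-integrable $H$-valued $g$, let

$$y(t)=S_j(t-t_0)w(t_0)+\int_{t_0}^tS_j(t-t')g(t')dt'.$$

For fixed $t'$, the map $t\mapsto S_j(t'-t)y(t)$ is absolutely continuous for $t\le t'$, with derivative $S_j(t'-t)g(t)$. By (11) and Fubini's theorem,

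$$\frac d{dt}\langle P_jy,y\rangle=-\langle F_jy,y\rangle+2\langle P_jy,g\rangle .$$

Choose $g=\Sigma_jw+\mu_jz\,a^{-1}\mathbf 1_{[1-a,1]}e_2$. At time $t$, the response to the second term is given by the transport formula for a boundary input, with $z\mathbf 1_{[t_0,t]}$ replaced by its forward moving average over a length $a/\mu_j$. So $y(t)\to w(t)$ in $H$, boundedly, as $a\to0$. Since $P_j$ is continuous, we can pass to the limit in the integrated identity. This gives

$$\frac d{dt}\langle P_jw,w\rangle=-\langle F_jw,w\rangle+2\langle P_jw,\Sigma_jw\rangle-2z\langle k_j,w\rangle .$$

By (9), the right side equals

$$\chi^2-z^2-\|\mathcal Iw\|^2-\omega V-\sum_\ell\tau_{j\ell}\langle(P_\ell-P_j)w,w\rangle .$$

At a jump from $j$ to $\ell$, $V$ changes by $\langle(P_\ell-P_j)w,w\rangle$. The state is continuous and adapted, and $\mathbb E\sup_{[s,b]}\|w\|^2<\infty$ by (5). The compensation formula for the chain therefore shows that these jumps cancel the last sum in expectation. Including the weight $\mathrm e^{\nu(t-s)}$ gives (22). ∎

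Taking $\nu=\omega$ and $t=b$ yields

$$\langle P_j^b(s)f,f\rangle=\min_{U\text{ admissible}}\mathcal J_\omega(b),\tag{23}$$

with the minimum attained by $z=\langle k_\theta,w\rangle$. If this feedback is used from a time $t_1$ on, (22) also shows that the cost incurred on $[t_1,b]$ is $\mathrm e^{\omega(t_1-s)}\mathbb EV(t_1)$.

**Proof of Lemma 2.** Insert continuous symmetric kernels into the right side of (11). The integrand is bounded. At any given $(x,\xi,t,\delta_j)$ it is continuous in these variables, except when $t'$ equals $t$ or one of finitely many reflection and exit times. By dominated convergence, the integral is jointly continuous in $(x,\xi,t,\delta_j)$. It is also symmetric.

The operators (10) are uniformly bounded in the supremum norm, and $P\mapsto F$ is Lipschitz on bounded sets. The contraction principle gives a unique local solution, which extends backward in time as long as it stays bounded.

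On its interval of existence, (23) shows that $P_j^b(s)\ge0$. The control $z=0$ and (20) give $\langle P_j^b(s)f,f\rangle\le C_T\|f\|_1^2$ for $b-s\le T$. By (2), $\|P_j^b(s)\|_\infty\le C_T$, so the solution is global. Monotonicity in $b$ follows from (23).

Finally, let $P$ and $P'$ correspond to two sets of data. Both are bounded by $C_b$, so

$$\max_j\|P_j(t)-P_j'(t)\|_\infty\le\Delta+C_b\int_t^b\max_j\|P_j-P_j'\|_\infty dt'.$$

Here $\Delta$ is the supremum distance between the two right sides of (11), both evaluated at $P$. The change of rates contributes at most a constant times their $L^1$ distance. The change of parameters contributes a term that tends to zero, by the joint continuity above and compactness. Grönwall's inequality proves continuous dependence. ∎

## 4 Lyapunov analysis for the stochastic system

### 4.1 Bounds for the Lyapunov functional

The functional $V$ is not coercive, and the cost sees only the antiderivative of the state. The next lemma shows that the cost still controls the full energy

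$$\mathcal N_\nu(t)=\mathbb E\Big[\mathrm e^{\nu(t-s)}\|w(t)\|^2+\int_s^t\mathrm e^{\nu(t'-s)}\big(\|w(t')\|^2+u(1,t')^2\big)dt'\Big].$$

**Lemma 6.** *For every admissible control and $0\le\nu\le\omega+1$,*

$$\mathbb E\int_{s+t_f}^b\mathrm e^{\nu(t-s)}\|w\|^2dt\le C\big(\|f\|_1^2+\mathcal J_\nu(b)\big),\qquad b\ge s+t_f,\tag{24}$$

$$\mathcal N_\nu(b)\le C_2\big(\|f\|^2+\mathcal J_\nu(b)\big),\qquad b\ge s.\tag{25}$$

**Proof.** Let $y(t)=\mathrm e^{\nu(t-s)}\mathbb E\|w(t)\|^2$ for $t\le b$. By (5),

$$\|w(t)-\Phi(t,t')w(t')\|^2\le C\int_{t'}^tz^2\qquad(0\le t-t'\le2t_f).$$

For $s+t_f\le t\le s+2t_f$, take $t'=s$. Then (21) gives $y(t)\le C(\|f\|_1^2+\mathcal J_\nu(b))$.

For $t\ge s+2t_f$, take $t'=t-t_f$. Use (21), the bound $\|w\|_*^2\le8\|\mathcal Iw\|\|w\|$ and Young's inequality to obtain

$$y(t)\le\tfrac12y(t')+C\mathrm e^{\nu(t'-s)}\mathbb E\Big[\|\mathcal Iw(t')\|^2+\int_{t'}^tz^2\Big].$$

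Integrating both bounds and absorbing $\frac12\int_{s+t_f}^by$ proves (24).

For $t\le s+t_f$, (5) gives $y(t)\le C(\|f\|^2+\mathcal J_\nu(b))$. So $\int_s^by$ obeys a bound of the form (25). For the remaining terms of $\mathcal N_\nu$, take $R=0$, $g=0$ and $d=z$ in (7), multiply by $\mathrm e^{\nu(t-s)}$, and integrate. ∎

**Lemma 7.** *For $T'\ge T>t_f$ and all $s,j$,*

$$\|P_j^{s+T'}(s)-P_j^{s+T}(s)\|_\infty\le\frac{C_1(1+M(T))\,M(T')}{T-t_f}.\tag{26}$$

**Proof.** Let $w$ be the optimal trajectory from $(s,j,f)$ for the terminal time $s+T$. Its cost is at most $M(T)\|f\|_1^2$. By (24), some deterministic $t_1\in[s+t_f,s+T]$ satisfies

$$\mathrm e^{\omega(t_1-s)}\mathbb E\|w(t_1)\|^2\le\frac{C(1+M(T))}{T-t_f}\|f\|_1^2 .$$

Follow this trajectory until $t_1$, and then use the optimal feedback for the terminal time $s+T'$. The first part costs at most $\langle P_j^{s+T}(s)f,f\rangle$. The second costs at most $2M(T')\mathrm e^{\omega(t_1-s)}\mathbb E\|w(t_1)\|^2$. By (23),

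$$0\le\big\langle\big(P_j^{s+T'}(s)-P_j^{s+T}(s)\big)f,f\big\rangle\le\frac{C_1(1+M(T))M(T')}{T-t_f}\|f\|_1^2 .$$

Now apply (2). ∎

### 4.2 Mean-square exponential stability

We prove Theorem 1. Choose $C_0\ge\max\{1,2t_f,4C_1,8C_2\}$ and $\epsilon^\star>0$ such that

$$\Gamma:=2\Big(\epsilon^\star+\frac{6\bar\mu C_1}{C_0}\Big)^2+\frac4{C_0}\le\frac1{2C_2}.$$

**(i) implies (ii).** The second identity in (6), with $q=x$, gives

$$\int_s^b\mathrm e^{\omega(t-s)}z^2dt\le C\Big(\mathrm e^{\omega(b-s)}\|w(b)\|^2+\int_s^b\mathrm e^{\omega(t-s)}\|w\|^2dt\Big).$$

Under (15), the expectation of the first term on the right tends to zero along a sequence $b\to\infty$. Thus $\mathcal J_\omega(\infty)\le Cc\|f\|^2$. By (23), $\langle P_j^b(s)f,f\rangle\le Cc\|f\|^2$ for all $s,b,j,f$.

To pass to the $L^1$ norm, apply $z=0$ until $s+t_f$ and the optimal feedback afterwards. By (20), (21) and the bound just proved,

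$$\langle P_j^b(s)f,f\rangle\le C(1+c)\|f\|_1^2 .$$

Hence $M$ is bounded by (2), and all large $T$ satisfy (16).

**(ii) implies (iii).** Let $T$ satisfy (16), and write $M=M(T)$. Since $T-t_f\ge T/2$,

$$\frac{C_1(1+M)}{T-t_f}\le\frac{2C_1}{C_0(1+M)}\le\frac12 .$$

Lemma 7 first gives $M(T')\le M+\frac12M(T')$. Inserting the resulting bound back into (26), we get, for all $T'\ge T$,

$$M(T')\le2M,\qquad\sup_{t,j}\|K_j^{T'}(t)-K_j^T(t)\|\le\frac{4\sqrt2\,\bar\mu C_1}{C_0}\le\frac{6\bar\mu C_1}{C_0}.\tag{27}$$

Let $\kappa=C_0(1+M)$ and $\varsigma=\omega+1/\kappa\le\omega+1$. Take any admissible control, and put $\hat\chi=z-\langle\hat K_\theta,w\rangle$. Fix $t\ge s$ and use the terminal time $b=t+T$.

For $t'\le t$ we have $k_j(t')=K_j^{b-t'}(t')$ with $b-t'\ge T$. So (14) and (27) give, on $[s,t]$,

$$0\le V\le4M\|w\|^2,\qquad\chi^2+(\varsigma-\omega)V\le2\hat\chi^2+\Gamma\|w\|^2 .$$

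Combining (22) and (25) with $\nu=\varsigma$,

$$\mathcal N_\varsigma(t)\le C_2\Big((1+4M)\|f\|^2+2\,\mathbb E\int_s^t\mathrm e^{\varsigma(t'-s)}\hat\chi^2dt'+\Gamma\mathcal N_\varsigma(t)\Big).$$

The last term is finite by Lemma 1 and can be absorbed. Thus every admissible control satisfies

$$\mathcal N_\varsigma(t)\le\kappa\|f\|^2+C_0\,\mathbb E\int_s^t\mathrm e^{\varsigma(t'-s)}\hat\chi^2dt'.\tag{28}$$

The law (13) is admissible by Lemma 1 and has $\hat\chi=0$. This proves (17).

**(iii) implies (i).** Take $\hat K=K^T$ and integrate (17), using $\varsigma>\omega$. This completes the proof of Theorem 1. ∎

### 4.3 Stability without mode measurement

Lemma 1, applied window by window, shows that (18) defines a unique solution. The control is admissible for the filtration generated by $\theta$ and $W$. If $f=0$ then $w=0$, so assume $f\ne0$.

**Lemma 8.** *Under the assumptions of Theorem 2, the following holds almost surely. Whenever $t_{n-1}\ge s+t_f$ and $\theta\equiv j$ on $I_n$, mode $j$ is the only mode that fits $I_n$.*

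**Proof.** Fix a path of $\theta$, such a window $I_n$, and $i\ne j$.

*Step 1: for zero initial state, some input $z\in L^2(s,t_n)$ produces a solution that mode $i$ does not fit.*

Suppose otherwise, and subtract the equations of the two modes. For every $z$ we obtain, on $I_n$,

$$\begin{gathered}(\lambda_i-\lambda_j)\partial_xu=(\sigma_i^+-\sigma_j^+)v,\qquad(\mu_j-\mu_i)\partial_xv=(\sigma_i^--\sigma_j^-)u,\\(\varphi_i-\varphi_j)v(0,\cdot)=0,\qquad(\varrho_i-\varrho_j)u(1,\cdot)=0 .\end{gathered}\tag{29}$$

By continuity in time, the first two identities hold at every $t\in I_n$ as distributions in $x$.

Take $z=a^{-1/2}\mathbf 1_{[t^*,t^*+a]}$ and let $a\to0$. By Lemmas 1 and 4, $w$ stays bounded in $H$ and $w-w^0\to0$ uniformly. The function $w^0$ is a pulse of width $O(a)$, which travels left in $v$ and then right in $u$. Its height is at least $a^{-1/2}\min\{1,\min_\ell|\varphi_\ell|\}$, and its whole trip takes at most $t_f$.

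Since $t_{n-1}\ge s+t_f$, we can choose $t^*\ge s$ so that, at the midpoint of $I_n$, the front of the pulse is at any prescribed $x_0\in[0,1]$ in either component.

Take $x_0\in(0,1)$. The chosen component is then unbounded in $L^\infty$, hence in $H^1$, while $w$ is bounded in $H$. So (29) forces $\lambda_i=\lambda_j$ and $\mu_i=\mu_j$. The right sides of the first two identities therefore vanish. Since the pulse concentrates at $x_0$ and the couplings are continuous, $\sigma_i^\pm(x_0)=\sigma_j^\pm(x_0)$.

Finally, $x_0=0$ in $v$ gives $\varphi_i=\varphi_j$, and $x_0=1$ in $u$ gives $\varrho_i=\varrho_j$. Thus $\delta_i=\delta_j$, a contradiction.

*Step 2: the probing signal excludes mode $i$ almost surely.*

Replace $\hat\theta$ on $[s,t_n)$ by one fixed sequence among the finitely many possible ones. By Lemma 1, the state, its traces and $U$ are then continuous affine functions of $d\in L^2(s,t_n)$. So the set $\mathcal A$ of signals $d$ for which $i$ fits $I_n$ is empty or a closed affine subspace.

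If $\mathcal A$ were the whole space, taking differences would show that $i$ fits for zero initial state and every $d$. But the solution of Step 1 is obtained with

$$d=z-(\varrho_\theta-\varrho_{\hat\theta})u(1,\cdot)-\langle\hat K_{\hat\theta},w\rangle .$$

Hence $\mathcal A$ lies in a hyperplane $\{\int\psi d=\text{const}\}$ with $\psi\ne0$. For the signal in (18), $\int\psi d$ is a nondegenerate Gaussian variable, so $\mathbb P(d\in\mathcal A)=0$.

Take the union over the fixed sequences, over $i$ and over $n$. Then integrate over the path of $\theta$, which is independent of $W$. ∎

**Proof of Theorem 2.** Let $l=2\bar\lambda h\le1$. Constants $C'$ may depend on $M(T)$, but not on $h$, $\eta$, $t$ or the initial data. Put

$$D(t)=\|w(t)\|^2+u(1,t)^2,\qquad m(t)=\int_{1-l}^1u(x,t)^2dx .$$

For the law (18),

$$\hat\chi^2\le C'D\,\mathbf 1_{\{\hat\theta\ne\theta\}}+2d^2,\qquad\mathbb E\int_s^\infty\mathrm e^{\varsigma(t-s)}d^2dt\le\|f\|^2 .$$

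By Lemma 8, the times at which $\hat\theta\ne\theta$ lie in $[s,s+t_f+2h]$ or in an interval $[\vartheta,\vartheta+2h]$, where $\vartheta$ is a jump time. By (5), the first interval contributes at most $C'\|f\|^2$ to the expectation in (28).

For $t\in[\vartheta,\vartheta+2h]$, the $u$-characteristic through $(1,t)$ lies in $[1-l,1]$ at time $\vartheta$. Integrating along it and using the Cauchy–Schwarz inequality,

$$\int_\vartheta^{\vartheta+2h}u(1,t)^2dt\le Cm(\vartheta)+Ch\int_\vartheta^{\vartheta+2h}\|w\|^2dt .$$

With (5), this gives

$$\int_\vartheta^{\vartheta+2h}D\,dt\le C'\Big(m(\vartheta)+h\|w(\vartheta)\|^2+\int_\vartheta^{\vartheta+2h}d^2dt\Big).\tag{30}$$

For a nonnegative continuous adapted process $G$, the compensation formula gives $\mathbb E\sum_{\vartheta\le t}G(\vartheta)\le\tau^\star\mathbb E\int_s^tG$. Apply it to (30) with the weight $\mathrm e^{\varsigma(\vartheta-s)}$, conditioning first on $W$ for the last term. We obtain

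$$\mathbb E\int_s^t\mathrm e^{\varsigma(t'-s)}\hat\chi^2dt'\le C'\Big(\|f\|^2+h\mathcal N_\varsigma(t)+\mathbb E\int_s^t\mathrm e^{\varsigma(t'-s)}m\,dt'\Big).$$

The first identity in (6), with $p=(x-1+l)_+$, gives

$$\underline\lambda\,m\le\frac d{dt}\int_0^1pu^2+ClD,\qquad0\le\int_0^1pu^2\le l\|w\|^2 .$$

So the term containing $m$ is at most $Ch\mathcal N_\varsigma(t)$. Now (28) yields

$$\mathcal N_\varsigma(t)\le C'\|f\|^2+C'h\,\mathcal N_\varsigma(t).$$

The theorem follows with $h^\star=\min\{1/(2\bar\lambda),1/(2C')\}$ and $\kappa'=2C'$. ∎

## 5 Applications

### 5.1 Large jumps and traffic flow

**Corollary 1.** *There are $\phi_0>0$ and $T$, depending only on $\mathcal U$, $\tau^\star$ and $\omega$, such that (16) holds whenever*

$$\sum_\ell\tau_{j\ell}(t)\,|\delta_\ell-\delta_j|\le\phi_0\qquad\text{for all }j\text{ and }t.\tag{31}$$

**Proof.** For $\delta\in\mathcal U$, let $\Pi_\delta$ and $M_\delta$ be the kernel and the bound (12) of the system with the single mode $\delta$. Such a system has constant speeds and continuous couplings, so a bounded integral feedback for $z$ brings it to zero in finite time [2, 3]. It therefore satisfies (i).

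By Theorem 1, it satisfies (16) strictly for some horizon $T_\delta$. By Lemma 2, the same holds in a neighborhood of $\delta$. On this neighborhood, (27) bounds $M_{\delta'}(T)$ uniformly in $\delta'$ and $T$. Compactness of $\mathcal U$ gives $\bar M=\sup_{\delta,T}M_\delta(T)<\infty$.

Fix $T=C_0(2+\bar M)^2$. On any window of length $T$, the family $(\Pi_{\delta_j})_j$ solves the coupled equations (11), except that the term $\sum_\ell\tau_{j\ell}(\Pi_{\delta_\ell}-\Pi_{\delta_j})$ is missing from $F_j$. By uniform continuity, for each $a>0$,

$$\|\Pi_\delta-\Pi_{\delta'}\|_\infty\le a+C_a|\delta-\delta'| .$$

The missing term is thus at most $\tau^\star a+C_a\phi_0$. Both families of kernels are bounded by Lemma 2, so Grönwall's inequality gives

$$M(T)\le\bar M+C_T(\tau^\star a+C_a\phi_0).$$

Choose $a$, and then $\phi_0$, so that $M(T)\le\bar M+1$. Then (16) holds. ∎

Condition (31) involves no nominal mode. It allows frequent small jumps, rare jumps across all of $\mathcal U$, and mixtures of the two.

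**Remark 3.** The linearized traffic model in [10, Section 5] has equilibrium speed $v^\star$, pressure $p^\star$, pressure exponent $\gamma$, relaxation time $\iota$ and road length $L$. Its coefficients are

$$\lambda=v^\star,\quad\mu=\gamma p^\star-v^\star,\quad\sigma^+=0,\quad\sigma^-=-\iota^{-1}\mathrm e^{-x/(\iota v^\star)},\quad\varphi=-\mu/\lambda,\quad\varrho=\mathrm e^{-L/(\iota v^\star)}.$$

Rescale the road to $[0,1]$, and let the equilibrium density $\rho^\star$ jump within a compact interval on which $\lambda,\mu>0$. The coefficients then lie in a set $\mathcal U$ and are Lipschitz in $\rho^\star$. Distinct densities give distinct modes, and $\varphi\ne0$. Theorems 1 and 2 therefore both apply to this model, and (31) holds whenever $\sum_\ell\tau_{j\ell}(t)|\rho_\ell^\star-\rho_j^\star|$ is uniformly small.

### 5.2 Closeness on average does not imply stabilizability

**Proposition 1.** *Let $\lambda=\mu=1$, $\sigma^+=0$, $\sigma^-=12$ and $\varrho=0$ in all modes, and let $\varphi_j=j$ for $j=1,2,3$. Let the nonzero rates be*

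$$\tau_{12}=\tau_{21}=\tau_{13}=\tau_{23}=1,\qquad\tau_{31}=\tau_0\in(0,1].$$

*Start from $\theta(0)=3$ and $f=(0,\mathbf 1_{[1/2,1]})$. Then $\mathbb E|\varphi_{\theta(t)}-3|\le2\tau_0$ for all $t$. However, there is $c>0$ such that every admissible control gives $\mathbb E\|w(n/2)\|^2\ge c\,2^n$ for all $n\ge1$.*

**Proof.** The probability $\pi(t)=\mathbb P(\theta(t)\ne3)$ satisfies $\dot\pi=\tau_0(1-\pi)-\pi$ and $\pi(0)=0$. Hence $\pi\le\tau_0$, which proves the first claim.

Put $y(t)=v(0,t)$. Integration along characteristics gives

$$y(t)=\zeta(t)+6\int_{(t-2)_+}^t\varphi_\theta y,$$

where $\zeta=\mathbf 1_{[1/2,1]}$ on $[0,1]$ and $\zeta(t)=U(t-1)$ for $t>1$. Let $t_n=n/2$. For $0\le t\le1/2$,

$$y(t_n+t)=g_n(t)+6\int_{t_n}^{t_n+t}\varphi_\theta y,$$

where

$$g_n(t)=\zeta(t_n+t)+6\int_{(t_n+t-2)_+}^{t_n}\varphi_\theta y=v(t,t_n)+6\int_0^tu(x,t_n)\,dx .$$

Thus $g_n$ is $\mathcal F_{t_n}$-measurable and $\|g_n\|_{L^2}\le C\|w(t_n)\|$. Solving this scalar linear equation,

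$$Z_n:=6\int_{t_n}^{t_{n+1}}\varphi_\theta y=\int_0^{1/2}\psi_ng_n,\qquad\psi_n(t)=6\varphi_{\theta(t_n+t)}\exp\Big(6\int_{t_n+t}^{t_{n+1}}\varphi_\theta\Big).$$

The control enters $\zeta$ with delay $1$. Hence $g_{n+1}=\tilde g_n+Z_n\mathbf 1$, where $\tilde g_n$ is $\mathcal F_{t_n}$-measurable and $\mathbf 1$ is the constant function.

Let $B_3=0$. For $j=1,2$, define

$$B_j(g)=\sum_{\ell=1}^2\ \min_{a\in\mathbb R}\ \mathbb E\Big[\mathbf 1_{\{\theta(1/2)=\ell\}}\Big(\int_0^{1/2}\psi_0g-a\Big)^2\ \Big|\ \theta(0)=j\Big].$$

Each term is a multiple of a conditional variance, so $B_j$ is a bounded nonnegative quadratic form on $L^2(0,1/2)$.

We claim that $B_j(\mathbf 1)\ge2$ for $j=1,2$. We have $\int\psi_0=\exp(6\int_0^{1/2}\varphi_\theta)-1$. Consider the two events on which the only jump in $[0,1/2]$ goes from $j$ to $3-j$ and occurs in $[0,1/6]$, respectively in $[1/3,1/2]$. Each has probability $1/(6\mathrm e)$. The exponent is at most $4$ on one of them and at least $5$ on the other. Therefore

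$$B_j(\mathbf 1)\ge\frac{(\mathrm e^5-\mathrm e^4)^2}{12\,\mathrm e}>2 .$$

For $\ell=1,2$, completing the square gives $B_\ell(\tilde g_n+Z_n\mathbf 1)\ge B_\ell(\mathbf 1)(Z_n-a_\ell)^2$, with $a_\ell$ determined by $\tilde g_n$. By the Markov property,

$$\mathbb E\big[B_{\theta(t_{n+1})}(g_{n+1})\mid\mathcal F_{t_n}\big]\ge2B_{\theta(t_n)}(g_n).$$

Finally, $y=0$ on $[0,1/2]$, so $g_1=\mathbf 1$. Hence $\mathbb EB_{\theta(t_1)}(g_1)\ge2\pi(1/2)>0$ for every control. Iterating, and using $B_j(g_n)\le C\|w(t_n)\|^2$, proves the second claim. ∎

**Remark 4.** As $\tau_0\to0$, the parameter values and the rate bound stay fixed, while the left side of (1) tends to zero for the chain started at the nominal mode. The main theorem of [10] therefore cannot hold with a threshold $\phi^\star$ that depends only on those fixed quantities, which is the threshold its proof constructs. That proof averages the parameter deviation separately from the Lyapunov functional, although the mode and the state are correlated. The example does not affect results such as [12], which require every mode to be close to the nominal one.

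## 6 Conclusions

For 2×2 hyperbolic PDEs driven by a finite Markov chain with known bounded rates, uniform mean-square stabilizability is equivalent to the finite-horizon test (16). When the test holds, mode-dependent gains approximated to a fixed tolerance are stabilizing, and such laws approach the best causal decay rate. For distinct modes with nonzero reflection at the unactuated end, exact state measurements can replace the measurement of the mode. The constants $C_0$ and $\epsilon^\star$ have not been optimized or evaluated numerically. Measurement noise, input delay and unknown transition rates are not covered.
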